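# Symmetry cannot make a tensor decomposition well-posed until its length is cubic in the order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a sum of real symmetric rank-one tensors, not necessarily of minimal length, has a finite condition number as a Waring decomposition but an infinite one as a polyadic decomposition. For order $D\ge3$, the least number of terms for which this happens lies between $D^3/1000$ and $2D^3$, and it equals $15$ for $D=3$. It never happens in at most four variables, and it happens in eight variables for every odd $D\ge3$.

## 1. Introduction

The parameters of many statistical models are recovered by splitting a symmetric tensor into terms of rank one [1]. An algorithm for this task may keep the terms symmetric, or it may let their factors vary independently. For a symmetric tensor $\mathcal A\in(\mathbb R^n)^{\otimes D}$ of order $D\ge3$, this gives two problems:

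1. A *polyadic decomposition (PD)* of length $R$ writes $\mathcal A$ as a sum of $R$ points of the Segre manifold $\mathcal S$, which consists of all tensors of rank one.
2. A *Waring decomposition (WD)* of length $R$ is an expression $\mathcal A=\sum_{r=1}^R\alpha_ra_r^{\otimes D}$ with $\alpha_r\ne0$ and $a_r\ne0$. Its summands lie on the Veronese manifold $\mathcal V\subset\mathcal S$.

We do not require $R$ to be minimal. Minimal decompositions are treated in Corollary 1.4.

Both problems are join decompositions in the sense of Breiding and Vannieuwenhoven [2]. For $\mathcal M\in\{\mathcal S,\mathcal V\}$, the *Terracini matrix* $T^{\mathcal M}$ is the concatenation of orthonormal bases of the tangent spaces to $\mathcal M$ at the summands. The condition number is
$$\kappa_{\mathcal M}=\Big(\min_{\|x\|=1}\|T^{\mathcal M}x\|\Big)^{-1}.\tag{1}$$
It is finite exactly when the sum of the tangent spaces is direct, and in that case we call the decomposition well-posed.

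Every WD is a PD, and $\kappa_{\mathcal V}\le\kappa_{\mathcal S}$. Dewaele, Breiding and Vannieuwenhoven [3] conjectured that equality always holds. They proved it for $R\le2$ and observed it for random cubics with $n\le18$.

Our question is how large a decomposition must be before its well-posedness can depend on the symmetry constraint. Call a WD *fragile* if $\kappa_{\mathcal V}<\infty$ and $\kappa_{\mathcal S}=\infty$. Let $\rho_D$ be the least length of a fragile WD of order $D$, over all $n$. We determine $\rho_D$ up to a constant factor.

**Theorem 1.1.** *For every $D\ge3$ we have $D^3/1000<\rho_D<2D^3$. More precisely:*

1. *No WD of length $R\le D^3/1000$ is fragile, whatever the value of $n$.*
2. *There is a fragile WD with $n=27$ and $R=2D^3-1$. If $D$ is odd, there is one with $n=8$ and $R=(D+1)^3/4-1$.*

Thus a bounded number of variables suffices in all orders. That number cannot be too small.

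**Theorem 1.2.** *If $D\ge3$ and $n\le4$, then no WD of any length is fragile.*

We leave open whether fragile WDs exist for $5\le n\le7$ in some order. For cubics, both thresholds can be given exactly.

**Proposition 1.3.** *For $D=3$, the least length of a fragile WD is $15$, and the least number of variables is $8$.*

The same number $\rho_D$ is the threshold for decompositions that are minimal and unique.

**Corollary 1.4.** *Let $D\ge3$.*

1. *If $R<\rho_D$ or $n\le4$, there are constants $C,M>0$, depending on $n,D,R$, such that every WD of length $R$ satisfies $\kappa_{\mathcal V}\le\kappa_{\mathcal S}\le C\kappa_{\mathcal V}^M$.*
2. *If $n\ge R\ge\rho_D$, there is a sequence of WDs of length $R$ along which $\kappa_{\mathcal V}$ is bounded and $\kappa_{\mathcal S}\to\infty$. Each of them is the unique shortest PD of its tensor.*

In particular, the equality conjectured in [3] cannot hold in general, even up to a constant factor. We do not claim equality below the threshold.

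The configurations at which (1) is infinite are known as Terracini loci [4]. Those of small length have been described for Veronese and Segre–Veronese varieties in [5, 6]. Our results compare the two loci without describing either. The first part of Theorem 1.1 rests on a statement about Cayley–Bacharach sets. Picoco [7] and Banerjee [8] place such sets on curves when their size is a bounded multiple of the degree. Here the size is cubic in the degree, so surfaces have to be considered as well.

The closest earlier work for $D=3$ is by Li [9], who uses relation (3) below to compare symmetric and partially symmetric ranks. The two lower bounds in Proposition 1.3 can also be read off from the proof of [9, Proposition 2.1]. Our contribution to that proposition is that they are attained. The cubic example comes from a self-associated set of sixteen points in $\mathbb P^7$; extensions and deformations of such sets are studied in [10, 11].

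## 2. Tangent spaces of the PD and WD

This section turns fragility into two conditions on $X=\{a_1,\dots,a_R\}$. Write $\mathrm{Sym}$ for the orthogonal projection onto the symmetric tensors, and set $a\wedge u=a\otimes u-u\otimes a$. As in [3], $w\otimes_da^{\otimes D-1}$ has the factor $w$ in position $d$ and the factor $a$ elsewhere.

The map $w\mapsto\mathrm{Sym}(a^{\otimes D-1}\otimes w)$ is an isomorphism from $\mathbb R^n$ onto the tangent space of $\mathcal V$ at $\alpha a^{\otimes D}$. Hence $\kappa_{\mathcal V}<\infty$ if and only if
$$\mathrm{Sym}\Big(\sum_ra_r^{\otimes D-1}\otimes w_r\Big)=0\tag{2}$$
has only the zero solution. We then call $X$ *doubly independent*. Dually, the gradients of a form of degree $D$ can be prescribed freely on $X$.

Double independence passes to subsets. By looking at one partial derivative, it implies that forms of degree $D-1$ take arbitrary values on $X$. Multiplying these forms by new variables shows that double independence survives an enlargement of $\mathbb R^n$.

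**Lemma 2.1.** *A WD is fragile if and only if $X$ is doubly independent and there is a relation*
$$\sum_ra_r^{\otimes D-2}\otimes(a_r\wedge u_r)=0\tag{3}$$
*in which some $a_r\wedge u_r$ is nonzero.*

*Proof.* The $r$th term of (3) is tangent to $\mathcal S$ at the $r$th summand, so a nontrivial relation gives $\kappa_{\mathcal S}=\infty$.

Conversely, suppose that (3) has only trivial solutions, and let $\sum_{r,d}w_{r,d}\otimes_da_r^{\otimes D-1}=0$ be a relation between tangent vectors to $\mathcal S$. Subtract its image under the exchange of positions $d$ and $d'$. Up to the order of the positions, the result is (3) with $u_r=w_{r,d}-w_{r,d'}$. Therefore $w_{r,d}\equiv w_{r,d'}$ modulo $a_r$, and each of the $R$ tangent vectors is tangent to $\mathcal V$. If $X$ is doubly independent, they all vanish. ∎

**Lemma 2.2.** *Let $X$ be doubly independent, and let $W\subset\mathbb P^{n-1}$ be an irreducible complex variety. Then $(\dim W+1)\,|X\cap W|$ is at most the dimension of the space of forms of degree $D$ restricted to $W$.*

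*Proof.* This space maps onto $\bigoplus_{p\in X\cap W}\mathcal O_{W,p}/\mathfrak m_p^2$, and each summand has dimension at least $\dim W+1$. ∎

Let $C_i\subset\mathbb R^R$ be the space of value vectors $(f(a_r))_r$ of the forms $f$ of degree $i$, and let $h(i)=\dim C_i$. We multiply vectors in $\mathbb R^R$ entrywise, so the products of $C_i$ and $C_j$ span $C_{i+j}$. A vector $c$ is orthogonal to $C_i$ exactly when $\sum_rc_ra_r^{\otimes i}=0$.

## 3. Equivalence for short decompositions

Relation (3) forces the powers $a_r^{\otimes D-2}$ to be linearly dependent. If $R$ is small, we will deduce that a generic projection of $X$ to $\mathbb P^3$ has many points on a curve or surface. Projection need not preserve double independence, so we lift this curve or surface back and apply Lemma 2.2 there.

Let $X$ be doubly independent. After a change of basis and rescaling, its vectors have first coordinate $1$, and we regard $X$ as a subset of $\mathbb C^{n-1}$. Let $k_0$ be the field generated by the coordinates of its points. Choose a complex $3\times(n-1)$ matrix $(u_{ij})$ whose entries are algebraically independent over $k_0$, and let $\pi:\mathbb C^{n-1}\to\mathbb C^3\subset\mathbb P^3$ be the associated linear map. Each coordinate of $\pi$ is injective on $X$.

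Extend each $\partial/\partial u_{ij}$ to a derivation $\partial_{ij}$ of the field $\mathbb C$ over $k_0$. Then
$$\partial_{ij}\pi(p)=p_je_i\qquad(p\in X),\tag{4}$$
where $e_1,e_2,e_3$ is the standard basis.

Recovering coordinates by differentiating a generic projection goes back to Kronecker. For curves, we combine this with the degree count that underlies the rigidity of plane curves through many points [12].

**Lemma 3.1.** *Let $\emptyset\ne Z\subset X$, and let $W\subset\mathbb P^3$ be an irreducible variety of degree $d$ containing $\pi(Z)$.*

1. *If $W$ is a curve of geometric genus $g$, then $|Z|\le\max\{2g-2+3d,\ (Dd+1)/2\}$.*
2. *If $W$ is a surface, and every polynomial of degree less than $2d$ that vanishes on $\pi(Z)$ vanishes on $W$, then $|Z|\le d(D+1)(D+2)/6$.*

*Proof.* In the first case we may assume $|Z|>2g-2+3d$, so that $|Z|\ge2$. Let $\nu:\widetilde W\to W$ be a resolution of singularities, $H$ the pullback of the plane at infinity, and $F$ the function field of $W$. Let $y\in F^3$ be the vector of coordinate functions. The generic tangent space
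$$T=\{\theta y:\theta\in\mathrm{Der}_{\mathbb C}F\}\subset F^3$$
has dimension $\dim W\le2$. Each $\partial_{ij}$ extends to $F$, and the class of $\partial_{ij}y$ modulo $T$ does not depend on the extension.

Given a point $q\in\widetilde W$ and local parameters $z$ at $q$, we use the extension that annihilates $z$. It preserves the local ring $\mathcal O_q$, because $\mathcal O_q$ is a localisation of an étale $\mathbb C[z]$-algebra. It therefore preserves the maximal ideal too, so $(\partial_{ij}\phi)(q)=\partial_{ij}(\phi(q))$ for $\phi\in\mathcal O_q$. This has two consequences.

(a) If $\nu(q)=\pi(p)$ with $p\in Z$, then $(\partial_{ij}y)(q)=p_je_i$, by (4).

(b) If $H$ has local equation $z_1^\mu$ at $q$, then $z_1^\mu\,\partial_{ij}y=\partial_{ij}(z_1^\mu y)$ is regular at $q$.

*Step 1: there are $\xi_1,\dots,\xi_{n-1}\in F$ such that*
$$\partial_{ij}y\equiv\xi_je_i\pmod T\qquad\text{for all }i,j.\tag{5}$$

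Suppose first that $W$ is a curve. For indices $i,l,j$, consider the rational differential
$$\omega=\det(\partial_{ij}y,\,e_l,\,dy)+\det(\partial_{lj}y,\,e_i,\,dy),$$
which does not depend on the extensions. At a point of multiplicity $\mu$ in $H$, the pole order of $dy$ is at most $2\mu$. By (b), $\omega$ has at most $3d$ poles, counted with multiplicity. By (a), it vanishes over every point of $\pi(Z)$. Since $|Z|>2g-2+3d$, we get $\omega=0$.

Each $y_i$ is nonconstant, so any two of $e_1,e_2,e_3$ form a basis of $F^3/T$. The equations with $i=l$ say that $\partial_{ij}y$ is a multiple of $e_i$ modulo $T$. Those with $i\ne l$ say that the multiplier does not depend on $i$. This proves (5).

Now let $W$ be a surface with irreducible equation $G$. Write $G_i=\partial G/\partial y_i$, and let $G^{ij}$ be obtained by applying $\partial_{ij}$ to the coefficients of $G$. Differentiating $G(\pi(p))=0$ gives $G^{ij}+p_jG_i=0$ at $\pi(p)$, for $p\in Z$. Hence the polynomials
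$$G^{lj}G_i-G^{ij}G_l\qquad\text{and}\qquad y_lG_i+\sum_ju_{lj}G^{ij}$$
vanish on $\pi(Z)$. Their degrees are less than $2d$, so they vanish on $W$.

Fix $i$ with $G_i\ne0$ and set $\xi_j=-G^{ij}/G_i\in F$. The first family of polynomials gives $\nabla G\cdot\partial_{lj}y=-G^{lj}=\xi_jG_l$ for all $l$. This is (5), since $T$ is the kernel of $\nabla G$. The second family gives $\pi(\xi)=y$.

*Step 2: $\xi_j\in H^0(\widetilde W,H)$, and $\xi(q)=p$ whenever $\nu(q)=\pi(p)$ with $p\in Z$.*

Choose a nonzero $\lambda\in F^3$ that annihilates $T$. Given a valuation $v$ of $F$, choose $i$ with $v(\lambda_i)$ minimal. By (5), for any extension of $\partial_{ij}$ and any $\beta\in\mathbb C$,
$$\xi_j-\beta=\sum_{l=1}^3\frac{\lambda_l}{\lambda_i}\,(\partial_{ij}y-\beta e_i)_l,\qquad v(\lambda_l/\lambda_i)\ge0.$$
Let $v$ be the order along a prime divisor and let $\beta=0$. Then (b), at a general point of that divisor, proves the first assertion. Next let $v$ be the order of vanishing at $q$ and let $\beta=p_j$. Then (a) proves the second.

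*Step 3: counting.* The closure $W^*$ of the image of $\xi$ is irreducible and contains $Z$. It has the same dimension as $W$: for curves because $|Z|\ge2$, and for surfaces because $\pi(\xi)=y$. Polynomials of degree at most $D$ on $W^*$ pull back injectively to $H^0(\widetilde W,DH)$. By Lemma 2.2,
$$(\dim W+1)\,|Z|\le h^0(\widetilde W,DH).$$
For a curve, the right-hand side is at most $Dd+1$. For a surface, successive restriction to a general plane section bounds it by $\sum_{i=0}^D(id+1)\le d(D+1)(D+2)/2$. ∎

To find curves with many points we use Reider's method [13], explained in [14, §§3–4] and applied to Cayley–Bacharach sets in [15]. We recall the form that we need.

**Lemma 3.2.** *Let $L$ be a nef divisor on a smooth projective surface $S$. Let $Z\subset S$ be a minimal finite set that imposes dependent conditions on $H^0(K_S+L)$. If $L^2>4|Z|$, then $Z$ lies on an effective divisor $E$ with*
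$$(L-E)\cdot E\le|Z|\qquad\text{and}\qquad2L\cdot E\le L^2.$$

*Proof.* The Serre construction gives a locally free extension $0\to\mathcal O\to\mathcal E\to\mathcal I_Z(L)\to0$. Since $c_1^2>4c_2$, Bogomolov's theorem gives a sequence
$$0\to\mathcal O(M)\to\mathcal E\to\mathcal I_{Z'}(L-M)\to0$$
with $Z'$ finite and $(2M-L)\cdot A>0$ for every ample $A$. In particular $M\cdot A>0$, so the composite $\mathcal O(M)\to\mathcal I_Z(L)$ is nonzero. It defines a divisor $E\sim L-M$ containing $Z$. The inequalities follow from $|Z|=c_2(\mathcal E)\ge M\cdot E$ and $(2M-L)\cdot L\ge0$. ∎

**Proposition 3.3.** *Let $D\ge4$ and $t=\lfloor(D+8)/12\rfloor$. Suppose that $X$ is doubly independent and that some $c\perp C_{D-2}$ has no zero entry. Then $h(t)\ge\binom{t+3}3$.*

*Proof.* Otherwise a nonzero polynomial $\Phi$ of degree at most $t$ vanishes on $\pi(X)$. Choose it of least degree. Then some partial derivative $\Phi_i$ is nonzero at some point of $\pi(X)$. Write $\Phi=G\Psi$, where $G$ is the irreducible factor vanishing at that point. Let $Y\subset\mathbb P^3$ be the surface defined by $G$, and let $\delta\le t$ be its degree.

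The weights $c_p\,(G_i\Psi)(\pi(p))$ are not all zero. They are supported on smooth points of $Y$, and they annihilate all polynomials of degree at most $D-1-t$.

Let $\nu:S\to Y$ be the minimal resolution of the normalisation, and let $H$ be the pullback of the plane at infinity. By adjunction, $K_S=(\delta-4)H-\Delta$, where $\Delta$ is effective and lies over the singular locus of $Y$. Moreover, $\nu_*\omega_S\subset\omega_Y=\mathcal O_Y(\delta-4)$. Put
$$m=D+3-t-\delta,\qquad L=mH.$$
The sections of $K_S+L$ are thus given by polynomials of degree at most $m+\delta-4=D-1-t$. So the support of the weights imposes dependent conditions on them. Let $Z$ be a minimal dependent subset, viewed both in $S$ and in $X$. Our choice of $t$ gives
$$6\delta\le D+2\qquad\text{and}\qquad m\ge\tfrac56(D+2).\tag{6}$$

We first show that an effective divisor $E\supset Z$ with $d=H\cdot E$ satisfies
$$|Z|\le d\,\max\Big\{\frac{D+1}2,\ \delta-1+\frac d\delta\Big\}.\tag{7}$$
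A component $C$ of $E$ through a point of $Z$ is not contained in $\Delta$. It maps birationally onto a space curve of degree $d_C=H\cdot C$, with $1\le d_C\le d$. Adjunction and the Hodge index theorem bound its geometric genus:
$$2g-2\le(K_S+C)\cdot C\le(\delta-4)d_C+d_C^2/\delta.$$
Applying Lemma 3.1(1) and summing over these components gives (7).

Next we show that
$$|Z|\le\delta(D+1)(D+2)/6.\tag{8}$$
This is Lemma 3.1(2), unless a polynomial of degree less than $2\delta$ vanishes on $\pi(Z)$ but not on $Y$. In that case $Z$ lies on a divisor with $d<2\delta^2$. Then (6) and (7) give $|Z|\le\delta^2(D+1)$, which implies (8) by (6).

As $L^2=\delta m^2$, inequalities (6) and (8) yield $|Z|<\frac6{25}L^2$. So Lemma 3.2 supplies a divisor $E$. Set $d=H\cdot E$ and $\theta=L\cdot E/L^2=d/(\delta m)\le\frac12$. By the Hodge index theorem,
$$|Z|\ge L\cdot E-E^2\ge\theta(1-\theta)L^2=(1-\theta)md.$$
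It follows that $\theta(1-\theta)<\frac6{25}$, so $\theta<\frac25$ and $|Z|>\frac35md$. However, (6) gives
$$\frac{D+1}2<\frac35m\qquad\text{and}\qquad\delta-1+\frac d\delta<\frac m5+\theta m<\frac35m.$$
This contradicts (7). ∎

*Proof of Theorem 1.1(1).* We may assume $D\ge4$. In a fragile WD, the powers $a_r^{\otimes D-2}$ are dependent by (3). Replace $X$ by a minimal subset with dependent powers, and let $R$ now denote its size. It is still doubly independent, and $C_{D-2}=c^\perp$ for a vector $c$ without zero entries.

Kneser's theorem for entrywise products [16, Theorem 3.3] states that nonzero subspaces $C,C'\subset\mathbb R^R$ satisfy
$$\dim CC'\ge\dim C+\dim C'-\dim\{x:xCC'\subset CC'\},$$
where $CC'$ is the span of the products. If $xC_i\subset C_i$ for some $i\le D-2$, then $xC_{D-2}\subset C_{D-2}$. Thus $xc$ is a multiple of $c$, and $x$ is constant. Hence $h(i+j)-1\ge(h(i)-1)+(h(j)-1)$ whenever $i+j\le D-2$.

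Since $h(D-2)=R-1$, Proposition 3.3 gives
$$R-2\ge\Big\lfloor\frac{D-2}t\Big\rfloor\left(\binom{t+3}3-1\right)\ge\frac{(D-1-t)(t+3)^2}6.$$
Finally, $(D-3)/12\le t\le(D+8)/12$, so
$$R>\frac{(11D-20)(D+33)^2}{10368}\ge\frac{11D^3}{10368}>\frac{D^3}{1000}.\qquad∎$$

## 4. Construction of fragile decompositions

We look for a set whose powers of order $D-1$ satisfy a linear relation, and on which (2) has only the solutions induced by that relation. Deleting one point removes these solutions but leaves a relation of the form (3). Such sets arise as Kronecker cubes.

**Lemma 4.1.** *Let $A$ and $B$ be doubly independent subsets of a Euclidean space $U$, and let $L_A,L_B$ be the spans of their powers of order $D-1$. Suppose that $L_A\cap L_B$ is spanned by*
$$f=\sum_{a\in A}c_aa^{\otimes D-1}=\sum_{b\in B}c_bb^{\otimes D-1},$$
*where all coefficients are nonzero and $f$ is not a multiple of a power. Let $\Gamma\subset V=U^{\otimes3}$ consist of all $a_1\otimes a_2\otimes a_3$ with $a_i\in A$ and all $b_1\otimes b_2\otimes b_3$ with $b_i\in B$. Then, for any $q\in\Gamma$, a WD with vectors $\Gamma\setminus\{q\}$ is fragile.*

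*Proof.* Identify $V^{\otimes i}$ with $(U^{\otimes i})^{\otimes3}$. Put $\gamma_p=c_{a_1}c_{a_2}c_{a_3}$ on the first part of $\Gamma$ and $\gamma_p=-c_{b_1}c_{b_2}c_{b_3}$ on the second. The two expansions of $f^{\otimes3}$ give
$$\sum_{p\in\Gamma}\gamma_p\,p^{\otimes D-1}=0.\tag{9}$$
We claim that every solution of (2) on $\Gamma$ has the form $w_p=\gamma_pw$ with $w\in V$.

The claim implies the lemma. Indeed, a solution with $w_q=0$ must then vanish, so $\Gamma\setminus\{q\}$ is doubly independent. Applying $v\mapsto v\wedge q$ to the last factor of (9) gives
$$\sum_{p\ne q}\gamma_p\,p^{\otimes D-2}\otimes(p\wedge q)=0,$$
and Lemma 2.1 applies.

To prove the claim, let $P=S^{D-1}U\otimes U$. Let $s$ be the orthogonal projection of $P$ onto $S^DU$, and let $\eta=1-s$. Let $\tau$ exchange the last two of the $D$ positions. Any tensor $x$ that is symmetric in its first $D-1$ positions satisfies
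$$D\,\|\mathrm{Sym}\,x\|^2=\|x\|^2+(D-1)\langle x,\tau x\rangle.\tag{10}$$
Applied over $U$, this shows that the compression of $\tau$ to $P$ is $s-\eta/(D-1)$.

The exchange over $V$ is $\tau\otimes\tau\otimes\tau$. For $z\in P^{\otimes3}$, let $z_j$ be the sum of those terms of $(s+\eta)^{\otimes3}z$ that contain exactly $j$ factors $\eta$. Applied over $V$, identity (10) becomes
$$D\,\|\mathrm{Sym}\,z\|^2=D\|z_0\|^2+\Big(1+\frac1{D-1}\Big)\|z_2\|^2+\Big(1-\frac1{(D-1)^2}\Big)\|z_3\|^2.\tag{11}$$
All three coefficients are positive because $D\ge3$.

Set $E=L_A\otimes U$, $E'=L_B\otimes U$ and $N=E\cap E'=f\otimes U$. The map $s$ is injective on $E$ and on $E'$, by double independence. The map $\eta$ is injective on $N$, since a nonzero tensor $f\otimes u$ is symmetric only if $f$ is a multiple of $u^{\otimes D-1}$.

Take a solution $(w_p)$ of (2). Let $x\in E^{\otimes3}$ and $x'\in E'^{\otimes3}$ be the sums of $p^{\otimes D-1}\otimes w_p$ over the two parts of $\Gamma$. They determine the $w_p$, because the powers $p^{\otimes D-1}$ within each part are independent. By (11), $x+x'$ is annihilated by $s^{\otimes3}$, by $\eta\otimes\eta\otimes1$, and by the two permutations of the latter. Therefore
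$$(\eta\otimes\eta\otimes1)x=-(\eta\otimes\eta\otimes1)x'\in P\otimes P\otimes N.\tag{12}$$
Thus $\eta^{\otimes3}x\in P\otimes P\otimes\eta N$. The same holds in the other two factors, so $\eta^{\otimes3}x\in(\eta N)^{\otimes3}$. In other words, $\eta^{\otimes3}x=\eta^{\otimes3}(f^{\otimes3}\otimes w)$ for some $w\in V$.

Subtract the solution $(\gamma_pw)$, so that $\eta^{\otimes3}x=0$. It remains to show that $x=x'=0$. Since $1\otimes1\otimes\eta$ is injective on $P\otimes P\otimes N$, both sides of (12) now vanish. The same is true of the permuted versions of (12). With $K=E\cap\ker\eta$, this means that
$$x\in K\otimes K\otimes E+K\otimes E\otimes K+E\otimes K\otimes K.$$
The analogous statement holds for $x'$ with $E'$ and $K'=E'\cap\ker\eta$.

We have $K\cap K'=N\cap\ker\eta=0$, so we can write $S^DU=K\oplus K''$ with $K'\subset K''$. This splits $(S^DU)^{\otimes3}$ into eight blocks. The tensor $s^{\otimes3}x$ lies in the four blocks with at least two factors $K$, and $s^{\otimes3}x'$ lies in the other four. Their sum is zero, so both vanish. Injectivity of $s$ on $E$ and $E'$ gives $x=x'=0$. ∎

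*Proof of Theorem 1.1(2).* For $D=2k-1$, split the vectors $(1,t)\in\mathbb R^2$ with $t=1,\dots,2k$ into two sets $A,B$ of size $k$. For arbitrary $D$, put $k=D$ and split the vectors $(1,t,t^2)\in\mathbb R^3$ with $t=1,\dots,2k$ in the same way.

In both cases, the forms of degree $D-1$ restrict to the polynomials in $t$ of degree at most $2k-2$. So the $2k$ powers of order $D-1$ satisfy exactly one relation up to scale, and all its coefficients are nonzero. This gives $f$.

The forms of degree $D-2$ restrict to the polynomials of degree at most $2k-3$ and $2k-4$, respectively. In either case this degree is at least $k-1$, so the powers $a^{\otimes D-2}$ with $a\in A$ are independent. The matrix $f=\sum_ac_aa^{\otimes D-2}\otimes a$ thus has rank at least two, and $f$ is not a multiple of a power.

By Hermite interpolation, the values and $t$-derivatives of a form of degree $D$ can be prescribed at $k$ points. This proves double independence of $A$ and $B$ in $\mathbb R^2$. In $\mathbb R^3$, the remaining derivative is prescribed by adding $(x_0x_2-x_1^2)g$, where $g$ has degree $D-2$ and suitable values at the $k$ points.

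Lemma 4.1 now gives fragile WDs of length $2k^3-1$ in dimensions $8$ and $27$, respectively. ∎

## 5. Equivalence in few variables

A relation (3) forces many forms of degree about $D/2$ to vanish on $X$. The product of two such forms has zero gradient on $X$. In four variables, there are just enough of these products to contradict double independence.

*Proof of Theorem 1.2.* Suppose that a fragile WD exists. We may take $n=4$ and, after deleting points, assume that every $a_r\wedge u_r$ in (3) is nonzero. We first prove that
$$h(i)+h(D-2-i)<R\qquad(0\le i\le D-2).\tag{13}$$

For a linear functional $\omega$ on matrices, let $c^\omega=(\omega(a_r\wedge u_r))_r$. By (3), $c^\omega\perp C_{D-2}$, and so $c^\omega C_i\subset C_{D-2-i}^\perp$. Choose one of these vectors, $c$, with no zero entry. This gives (13) with $\le$ in place of $<$.

Suppose that equality holds. Then $cC_i=C_{D-2-i}^\perp$, so multiplication by any $c^\omega/c$ preserves $C_i$. It therefore preserves $C_{D-2}$. The algebra generated by the vectors $c^\omega/c$ contains the indicator vector of each of their common level sets. One such set is
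$$J=\{r:\ a_r\wedge u_r\text{ is proportional to }a_1\wedge u_1\}.$$
It follows that $\sum_{r\in J}c_ra_r^{\otimes D-2}=0$. The vectors indexed by $J$ lie in the plane spanned by $a_1$ and $u_1$, so this dependence requires $|J|\ge D$. But Lemma 2.2 gives $2|J|\le D+1$. This contradiction proves (13).

Let $I$ be the homogeneous ideal of $X$, and fix a monomial order. The gradient map on $X$ is surjective in degree $D$ and vanishes on $I^2$. So at least $4R$ monomials of degree $D$ lie outside the initial ideal of $I^2$.

Write each of these monomials uniquely as $x^\varepsilon\mu^2$, with $\varepsilon\in\{0,1\}^4$ and $\mu$ a monomial. Then $\mu$ lies outside the initial ideal of $I$. There are $h(i)$ such monomials $\mu$ of degree $i$. Sorting by the degree of $x^\varepsilon$ gives
$$4R\le\begin{cases}4h(k)+4h(k-1),&D=2k+1,\\ h(k)+6h(k-1)+h(k-2),&D=2k.\end{cases}$$
By (13), the right-hand side is less than $4R$ in both cases, a contradiction. ∎

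*Proof of Proposition 1.3.* Theorem 1.1(2) gives an example with $n=8$ and $R=15$. For completeness, we prove the lower bounds by matroid partition, following an idea of Eisenbud and Koh [17].

Let $X$ be doubly independent, with $n\le7$ or $R\le14$. A subset spanning a space of dimension $m\ge2$ has at most $2m-2$ elements. For $m\le7$ this follows from Lemma 2.2, since $(m+1)(m+2)/6<2m-1$. For $m\ge8$ it follows from $R\le14$.

Suppose that (3) holds with $a_1\wedge u_1\ne0$. Let $S\subset X\setminus\{a_1\}$ be nonempty, and let $m=\dim\langle S,a_1\rangle$. The ranks of $S$ modulo $\langle a_1\rangle$ and modulo $\langle a_1,u_1\rangle$ add up to at least $2m-3\ge|S|$. This is the hypothesis of the matroid partition theorem [18]. Hence $X\setminus\{a_1\}$ splits into a set $S_1$ that is independent modulo $\langle a_1\rangle$ and a set $S_2$ that is independent modulo $\langle a_1,u_1\rangle$.

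Choose linear forms $\phi,\psi$ that vanish on $S_2$ and are dual to $a_1,u_1$. Applying $\phi\otimes\psi$ to the last two factors of (3) gives a linear relation on $\{a_1\}\cup S_1$ in which $a_1$ has coefficient $1$. This contradicts the choice of $S_1$. ∎

*Proof of Corollary 1.4.* The condition numbers do not depend on the weights $\alpha_r$. Their reciprocals are continuous semialgebraic functions on the compact set $(\mathbb S^{n-1})^R$. In the first case, these two functions have the same zeros. The Łojasiewicz inequality [19, Corollary 2.6.7] then gives $\kappa_{\mathcal V}^{-M}\le C\kappa_{\mathcal S}^{-1}$.

In the second case, take a fragile WD of length $\rho_D$ and restrict it to the span of its vectors. It stays doubly independent. Relation (3) says that $\sum_ra_r^{\otimes D-1}\otimes u_r$ is symmetric. As the powers $a_r^{\otimes D-1}$ are independent, the $u_r$ lie in that span, so the WD stays fragile.

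Embed the span in $\mathbb R^n$, and append $R-\rho_D$ orthonormal vectors orthogonal to it. Each new tangent space is orthogonal to all the others, so the resulting WD is fragile. Now approximate its vectors by linearly independent ones, which is possible because $n\ge R$. By continuity, $\kappa_{\mathcal V}$ stays bounded and $\kappa_{\mathcal S}\to\infty$. A PD of order at least three with linearly independent factors in every position is the unique shortest PD of its tensor [20]. ∎

### 5.1. The smallest example

The cubic example can be checked without Lemma 4.1. Index the coordinates of $\mathbb R^8$ by $\mathbb F_2^3$. Let $\Gamma$ consist of the eight unit vectors $e_x$ and the eight characters $\chi$, which are the rows of the Walsh–Hadamard matrix. The identity
$$\sum_\chi\chi\otimes\chi=8\sum_xe_x\otimes e_x\tag{14}$$
plays the role of (9). It gives a relation (3) on any fifteen of the points.

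A cubic form with zero gradient at all $e_x$ has only squarefree monomials, with coefficients $c_{\{x,y,z\}}$. By Fourier inversion, its gradient vanishes at all characters if and only if
$$\sum_{\{y,z\}\not\ni x,\ y+z=v}c_{\{x,y,z\}}=0\qquad\text{for all }x\text{ and all }v\ne0.$$
The triples with a fixed sum $\sigma$ are the translates by $\sigma$ of the seven lines of the Fano plane. So the system consists of eight copies of the Fano incidence matrix, which is invertible.

Thus no nonzero cubic has zero gradient on $\Gamma$. By (14), a quadric vanishing at fifteen of the points vanishes at the sixteenth. The $120\times120$ gradient matrix of any fifteen points is therefore invertible, so $\kappa_{\mathcal V}<\infty$ while $\kappa_{\mathcal S}=\infty$.

## Appendix A. The partially symmetric decomposition

One can also drop only part of the symmetry. Partition the $D$ positions into blocks, and let $\mathcal{SV}$ be the Segre–Veronese manifold of rank-one tensors that are symmetric within each block. Its condition number is again given by (1).

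**Proposition A.1.** *If there are at least two blocks, then a WD satisfies $\kappa_{\mathcal{SV}}<\infty$ if and only if $\kappa_{\mathcal S}<\infty$. Hence all results of Section 1 hold with $\kappa_{\mathcal{SV}}$ in place of $\kappa_{\mathcal S}$.*

*Proof.* Since $\kappa_{\mathcal V}\le\kappa_{\mathcal{SV}}\le\kappa_{\mathcal S}$, it suffices to show that a fragile WD has $\kappa_{\mathcal{SV}}=\infty$. Take a nontrivial relation (3) with $u_r\perp a_r$. It says that $\sum_ra_r^{\otimes D-1}\otimes u_r$ is symmetric. So $\sum_ru_r\otimes_da_r^{\otimes D-1}$ does not depend on $d$. For two distinct blocks $B_1,B_2$, the tensors
$$\frac1{|B_1|}\sum_{d\in B_1}u_r\otimes_da_r^{\otimes D-1}-\frac1{|B_2|}\sum_{d\in B_2}u_r\otimes_da_r^{\otimes D-1}\qquad(r=1,\dots,R)$$
therefore sum to zero. The $r$th of them is tangent to $\mathcal{SV}$ at the $r$th summand, and it is nonzero whenever $u_r\ne0$. ∎
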